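\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\cV}{\mathcal V}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sym}{sym}

\title{On the Sharp Range of Small-Data Uniqueness\\ in the Optimal Control of a Class of Non-Newtonian Fluids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stationary incompressible flows with viscosity $(1+|Dy|)^{\alpha(x)-2}$ in a bounded $C^2$ domain of $\R^n$, $n=2,3$, with no-slip walls. The exponent is Lipschitz and has minimum $\alpha_0>1$. In the range $2n/(n+2)<\alpha_0<3n/(n+2)$, where solutions need not be admissible test functions, we prove that weak solutions with the energy inequality are unique if the force is small in $L^q$, $q=n(3-\alpha_0)/(\alpha_0+1)$. In three dimensions $q$ cannot be lowered: in every larger Lebesgue space there are arbitrarily small forces with two $C^{1,\gamma}$ solutions. As a consequence, small $L^2$ controls determine the three-dimensional state if and only if $\alpha_0\ge 7/5$. In this range, and for every $\alpha_0>1$ in the plane, we obtain existence of optimal controls and first-order optimality conditions for small data.
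\end{abstract}

\section{Introduction}

We ask when a small distributed force determines the steady motion of a fluid with shear dependent viscosity. This has to be known before one can speak of \emph{the} state associated with a control. The equations are
\begin{equation}\label{state}
\left\{\begin{array}{ll}
-\dv S(Dy)+y\cdot\nabla y+\nabla\pi=u&\quad\mbox{in }\Omega,\\[1mm]
\dv y=0&\quad\mbox{in }\Omega,\\[1mm]
y=0&\quad\mbox{on }\partial\Omega,
\end{array}\right.
\qquad S(\eta)=(1+|\eta|)^{\alpha(x)-2}\eta .
\end{equation}
Here $y$ is the velocity, $Dy$ its symmetric gradient, $\pi$ the pressure and $u$ the force. The domain $\Omega\subset\R^n$, $n=2,3$, is bounded and of class $C^2$. The exponent $\alpha$ is Lipschitz on $\bar\Omega$, with minimum $\alpha_0>1$ and maximum $\alpha_\infty$.

System (\ref{state}) describes electro-rheological fluids \cite{Ruz} and, for constant $\alpha<2$, ordinary shear-thinning fluids. Monotonicity methods give weak solutions for $\alpha_0\ge 3n/(n+2)$ \cite{Lions,Ruz}, and Lipschitz truncation gives them for $\alpha_0>2n/(n+2)$ \cite{FMS,DMS}. In the first range, uniqueness for small forces follows by testing with the difference of two solutions. Below $3n/(n+2)$ this difference is no longer known to be admissible. The closest results there are those of Crispo and Grisanti \cite{CG1,CG2}. They construct a $C^{1,\gamma}$ solution and prove its uniqueness when the force is small in $L^q$ with $q>n$.

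Guerra, Tiago and Sequeira \cite{GTS} took that theorem as the basis for a study of the problem
\[
(P_\alpha)\qquad
\left\{\begin{array}{l}
\mbox{Minimize }\ J(u,y)=\frac12\|y-y_d\|_2^2+\frac\nu2\|u\|_2^2\\[1mm]
\mbox{subject to (\ref{state}) and }u\in U_{ad}.
\end{array}\right.
\]
Here $y_d\in L^2(\Omega)$ and $\nu>0$. They take $U_{ad}=L^2(\Omega)$, and we allow any closed convex subset of $L^2(\Omega)$ containing $0$. They state an existence theorem for $1<\alpha\le2$ and leave the optimality conditions open. Their argument assigns a state to every control in $L^2$, a space which the condition $q>n$ excludes.

For constant exponents, optimality conditions were derived in \cite{Slawig,Arada1,Arada2,Guerra}, following the work \cite{CF} on scalar equations. As far as we know, no such conditions are available for (\ref{state}) with $L^2$ controls below $3n/(n+2)$.

We show that the relevant exponent of integrability is
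\[
q_*(p)=\frac{n(3-p)}{p+1}.
\]
It is suggested by scaling. Where $\alpha=p$, an eddy of size $r$ and shear rate $\Lambda\gg1$ has Reynolds number $r^2\Lambda^{3-p}$. When this number is one, the force sustaining the eddy has size $r^{-n/q_*(p)}$. Our results are the following.
\begin{itemize}
\item If $2n/(n+2)<\alpha_0<3n/(n+2)$ and $u$ is small in $L^{q_*(\alpha_0)}$, then (\ref{state}) has exactly one weak solution satisfying the energy inequality.
\item If $n=3$, $\alpha_0<9/5$ and $1\le q<q_*(\alpha_0)$, there are forces arbitrarily small in $L^q$ with two distinct $C^{1,\gamma}$ solutions.
\item In three dimensions $q_*(7/5)=2$. The control-to-state map therefore exists on a neighborhood of $0$ in $L^2$ exactly when $\alpha_0\ge7/5$. In two dimensions it exists there for every $\alpha_0>1$. In these cases, for small data, $(P_\alpha)$ has a solution and an optimality system holds.
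\end{itemize}
We do not prove sharpness in two dimensions, nor uniqueness for $n=3$ and $\alpha_0\le6/5$. We also do not claim that optimal pairs fail to exist below $7/5$.

The main point of the uniqueness proof is that nothing beyond the global energy inequality is required of the second solution. We construct one solution whose Reynolds number is small at every scale. We smooth it on the balls where the second solution has a large Reynolds number, and use the result as a test function. The cost of smoothing is a small multiple of the relative dissipation.

Section 2 fixes the notation and collects tools. Section 3 recalls the properties of $S$ and proves a Morrey estimate up to the boundary for the associated Stokes system. Section 4 contains the main result, and Section 5 applies it to $(P_\alpha)$.

\section{Notation and classical results}

We extend $\alpha$ to a Lipschitz function on $\R^n$ with the same bounds, constant outside a ball. All other functions on $\Omega$ are extended by zero. We fix a number $p$ and define $\mu$ by
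\begin{equation}\label{pmu}
1<p<\frac{3n}{n+2},\qquad p\le\alpha_0,\qquad \mu=\frac{2p}{3-p}.
\end{equation}
Then $p<2$ and $p<\mu<n$. Unless stated otherwise, constants depend only on $\Omega$, $\alpha$ and $p$.

We write $(\cdot,\cdot)$ for the $L^2$ pairing, $\av{f}{G}$ for the mean of $f$ over $G$, and $M$ for the maximal operator. Infima of measurable functions are essential infima. We also set
\[
If(x)=\int|x-x'|^{1-n}|f(x')|\,dx'=c_n\int_0^\infty\av{|f|}{B(x,r)}\,dr .
\]

Let $\cV$ be the space of smooth solenoidal fields with compact support in $\Omega$. For $t=\alpha$, or $t$ constant in $(1,\infty)$, let
\[
V_t=\{z\in W_0^{1,1}(\Omega):\ \dv z=0,\ Dz\in L^t(\Omega)\}.
\]
The following facts can be found in \cite{DHHR,Galdi}. The operator $M$ and Calder\'on--Zygmund operators are bounded on $L^t(\R^n)$. Korn's inequality holds, and $\cV$ is dense in $V_t$. A functional on $W^{1,t}_0(\Omega)$ which vanishes on $V_t$ is the gradient of a pressure in $L^{t'}(\Omega)$. For constant $t$ we have Ne\v cas' inequality
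\begin{equation}\label{necas}
\|g-\av{g}{G}\|_{L^t(G)}\le C\|\nabla g\|_{W^{-1,t}(G)} .
\end{equation}
Its constant is uniform for domains $G$ contained in a fixed ball and star-shaped with respect to another fixed ball, and for $t$ in compact subsets of $(1,\infty)$.

Since $\Delta z=2\dv Dz$ for $z\in V_p$, the gradient $\nabla z$ is a Calder\'on--Zygmund transform of $Dz$, and
\begin{equation}\label{pot}
|z|\le C\,I(Dz).
\end{equation}
For a positive weight $a$, H\"older's inequality gives
\begin{equation}\label{holder}
\|g\|_{L^p(G)}^2\le\|a\|_{L^p(G)}^{2-p}\int_G a^{p-2}|g|^2 .
\end{equation}

For a constant or variable exponent $t$ we use the Morrey norm
\[
N_t(f)=\inf\Big\{\tau>0:\ \int_{B(x,r)}|f/\tau|^{t}\le r^{n-\mu}\ \mbox{ for all }x\in\R^n,\ r>0\Big\}.
\]
For functions on $\Omega$ we have $\|f\|_p\le CN_p(f)\le CN_\alpha(f)$. For the use of scale invariant Morrey spaces in the Newtonian case, see \cite{KY}.

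\begin{lemma}\label{L:op}
Let $\mathcal T$ be $M$ or a Calder\'on--Zygmund operator. If $f$ vanishes outside $\Omega$, then $N_\alpha(1_\Omega\mathcal Tf)\le CN_\alpha(f)$.
\end{lemma}

\begin{proof}
Let $N_\alpha(f)\le1$. It suffices to consider balls $B=B(x,r)$ with $x\in\Omega$ and $r\le1$. On $B(x,\rho)$ the quantity $\rho^{\alpha(\cdot)-\alpha(x)}$ is bounded above and below, for $\rho$ in a bounded range. Hence
\[
\|f1_{2B}\|_\alpha\le Cr^{(n-\mu)/\alpha(x)},\qquad \av{|f|}{B(x,\rho)}\le C\rho^{-\mu/\alpha(x)} .
\]
The first bound gives $\int_B|\mathcal T(f1_{2B})|^\alpha\le Cr^{n-\mu}$. The second, summed over dyadic annuli, gives $|\mathcal T(f-f1_{2B})|\le Cr^{-\mu/\alpha(x)}$ on $B$.
\end{proof}

The next lemma contains a two-weight inequality of Fefferman--Phong type. Its proof combines ideas of Hedberg \cite{Hed} and of Chiarenza and Frasca \cite{ChF2}.

\begin{lemma}\label{L:maj}
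Let $f\ge0$, $f\not\equiv0$ and $N_p(f)\le K$. There is a function $H$, called a majorant of $f$, such that $f\le Mf\le H$ and
\begin{gather}
MH\le CH,\qquad N_p(H)\le C,\qquad IH\le CH^{\frac{p-1}2},\qquad I\big(H^{\frac{p+1}2}\big)\le CH^{p-1},\label{maj1}\\
\int H\,(Ig)^2\le C\int H^{p-2}|g|^2\qquad\mbox{for all }g.\label{maj2}
\end{gather}
The constants depend only on $n$, $p$ and $K$.
\end{lemma}

\begin{proof}
Fix $s\in(\frac{p+1}2,p)$ and put $H=(M(f^s))^{1/s}$. The maximal operator is bounded on Morrey spaces of exponent $p/s>1$ \cite{ChF1}, so $N_p(H)\le C$. The Coifman--Rochberg theorem \cite{CR} gives $M(H^t)\le CH^t$ for $0<t<s$. For $t=1$ and $t=\frac{p+1}2$ we therefore have
\[
\av{H^t}{B(x,r)}\le C\min\{H(x)^t,\ r^{-t\mu/p}\}.
\]
Since $t\mu/p>1$, integration in $r$ yields $I(H^t)\le CH^{t-p/\mu}$. As $p/\mu=(3-p)/2$, this proves (\ref{maj1}).

By the Cauchy--Schwarz inequality, $(Ig)^2\le IH\cdot I(|g|^2/H)$. Hence
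\[
\int H(Ig)^2\le C\int H^{\frac{p+1}2}I(|g|^2/H)=C\int\frac{|g|^2}{H}\,I\big(H^{\frac{p+1}2}\big)\le C\int H^{p-2}|g|^2.\qedhere
\]
\end{proof}

For $n=2$ we put $\curl\psi=(\partial_2\psi,-\partial_1\psi)$.

\begin{lemma}\label{L:curl}
\emph{(a)} Let $y\in V_\alpha$ and $N_\alpha(Dy)\le\eps$. Then $y=\curl\psi+y^\circ$, where $\psi\in W^{2,p}(\R^n)$ and $y^\circ\in C^\infty(\R^n)$ vanish outside $\Omega$, and
\[
N_\alpha(\nabla^2\psi)+\|\nabla y^\circ\|_\infty\le C\eps .
\]
\emph{(b)} If $\psi\in W^{2,1}(\R^n)$ vanishes outside $\Omega$, there are $\psi_k\in C_c^\infty(\Omega)$ such that $\nabla^2\psi_k\to\nabla^2\psi$ a.e.\ and $|\nabla^2\psi_k|\le CM(\nabla^2\psi)$.
\end{lemma}

\begin{proof}
(a) For a bounded Lipschitz domain, Costabel and McIntosh \cite[Section 4]{CM} construct a pseudodifferential operator $T$ of order $-1$ and an operator $L$ with smooth kernel. Both preserve supports in $\bar\Omega$, and $y=\curl Ty+Ly$ for solenoidal $y$ supported in $\bar\Omega$. Take $\psi=Ty$ and $y^\circ=Ly$. Then $\nabla^2\psi$ is obtained from $y$ and $\nabla y$ by operators of order zero, which are Calder\'on--Zygmund operators. Also $|y|\le CM(Dy)$ by (\ref{pot}). The estimate follows from Lemma \ref{L:op}.

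(b) Mollify $\psi1_{\{\dist(\cdot,\partial\Omega)>2/k\}}$ at scale $1/k$. Where $\dist(x,\partial\Omega)>3/k$, the function $\nabla^2\psi_k$ is the mollification of $\nabla^2\psi$. At other points $\psi$ vanishes on a fixed proportion of $B=B(x,4/k)$. There Poincar\'e's inequality gives $|\nabla^2\psi_k(x)|\le Ck^2\av{|\psi|}{B}\le C\av{|\nabla^2\psi|}{B}$.
\end{proof}

We shall also use the Schauder estimate for linear systems of Stokes type \cite{GM}.

\begin{lemma}\label{L:sch}
Let $O$ be a bounded $C^2$ domain and $0<\gamma<1$. Let $A\in C^{0,\gamma}(\bar O)$ be a uniformly positive tensor acting on symmetric matrices, $m\in C^{0,\gamma}(\bar O)$ and $f\in L^\infty(O)$. If $z\in V_2(O)$ satisfies $(ADz-2m\otimes z,D\varphi)=(f,\varphi)$ for all $\varphi\in V_2(O)$, then
\[
\|z\|_{C^{1,\gamma}(\bar O)}\le C(\|f\|_\infty+\|Dz\|_2).
\]
The constant depends on $O$, $\gamma$, the lower bound of $A$ and the H\"older norms of $A$ and $m$.
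\end{lemma}

Positivity on symmetric matrices suffices here. Indeed, one may add a small multiple of the form $(\nabla z,\nabla\varphi)-2(Dz,D\varphi)$, which vanishes on $V_2(O)$.

We end with the properties of the convective term that replace the usual Sobolev estimates.

\begin{lemma}\label{L:conv}
Let $m\in V_p$ with $N_p(Dm)\le\eps$. Let $a\ge1$ on $\Omega$ with $N_p(a)\le K$. Then $N_{p'}(m\otimes m)\le C\eps^2$, and for all $z,\varphi\in V_p$,
\begin{gather}
\int|m||z||D\varphi|\le C_K\,\eps\Big(\int_\Omega a^{p-2}|Dz|^2\Big)^{1/2}\Big(\int_\Omega a^{p-2}|D\varphi|^2\Big)^{1/2},\label{tri}\\
(m\otimes m,Dz)+2(z\otimes m,Dm)=0.\label{polar}
\end{gather}
The integrals in (\ref{polar}) converge absolutely. In particular $(m\otimes m,Dm)=0$.
\end{lemma}

\begin{proof}
Let $H$ be a majorant of $a+|Dm|/\eps$. By (\ref{pot}) and (\ref{maj1}),
\begin{equation}\label{mH}
|m|\le C\eps H^{\frac{p-1}2}.
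\end{equation}
With $a=1$ this gives the first assertion. In general, the left side of (\ref{tri}) is at most $C\eps(\int H|z|^2)^{1/2}(\int H^{p-2}|D\varphi|^2)^{1/2}$. Now apply (\ref{pot}), (\ref{maj2}) and $H^{p-2}\le a^{p-2}$.

Since $m\in W^{1,p}\cap L^{2p'}$, integration by parts proves (\ref{polar}) for $z\in\cV$. Both terms are continuous in $z\in V_p$, because $m\otimes m\in L^{p'}$ and
\begin{equation}\label{cross}
\int|z|H^{\frac{p+1}2}\le C\int|Dz|\,I\big(H^{\frac{p+1}2}\big)\le C\int_\Omega|Dz|H^{p-1}\le C\|Dz\|_p .
\end{equation}
The identity follows by density.
\end{proof}

\section{Properties of the tensor $S$ and of the Stokes system}

The derivative $S'$ of $S$ with respect to $\eta$ is symmetric and locally Lipschitz in $(x,\eta)$. In the sense of quadratic forms it satisfies the standard bounds \cite{MNRR}
\begin{equation}\label{Sprop}
c(1+|\eta|+|\zeta|)^{\alpha-2}\le\int_0^1S'(\zeta+t(\eta-\zeta))\,dt\le C(1+|\eta|+|\zeta|)^{\alpha-2}.
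\end{equation}
For $y,z\in V_\alpha$ define the relative dissipation
\[
E(y,z)=\int_\Omega(1+|Dy|+|Dz|)^{\alpha-2}|Dy-Dz|^2 .
\]
From (\ref{Sprop}) and (\ref{holder}) we obtain, for $y,z$ in a bounded subset of $V_p$,
\begin{equation}\label{mono}
c\,\|Dy-Dz\|_p^2\le E(y,z)\le C\,(S(Dy)-S(Dz),Dy-Dz).
\end{equation}

Let $F$ be a symmetric tensor field on $\Omega$ with $\kappa:=N_{p'}(F)\le1$. By monotone operator theory there is a unique $y\in V_\alpha$ such that
\begin{equation}\label{stokes}
(S(Dy),D\varphi)=(F,D\varphi)\qquad\mbox{for all }\varphi\in V_\alpha .
\end{equation}
Taking $\varphi=y$ and using (\ref{holder}), we find $\|Dy\|_p\le C\kappa(1+\|Dy\|_p)^{2-p}$. Therefore
\begin{equation}\label{energy}
\|Dy\|_p\le C\kappa,\qquad (S(Dy),Dy)\le C\kappa^2 .
\end{equation}

\begin{proposition}\label{P:stokes}
The solution of (\ref{stokes}) satisfies
\[
\int_{B(x,r)}\big(|Dy|^p+|Dy|^\alpha\big)\le C\kappa^{2p/3}\,r^{n-\mu}\qquad\mbox{for all }x\in\R^n,\ r>0.
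\]
\end{proposition}

The proof freezes the exponent by a blow-up, in the spirit of \cite{AM}. For the limit problem we need only tangential difference quotients, which are classical (see \cite{BdV}). Normal derivatives are not needed because $\mu>1$. In the next two lemmas $B_r=B(0,r)$ and $B=B_{1/2}$.

\begin{lemma}\label{L:model}
Let $\beta\in[\alpha_0,\alpha_\infty]$, $d\in[0,\infty]$ and $G=B\cap\{\xi_n>-d\}$. Let $v\in W^{1,\beta}(B)$ be solenoidal and vanish on $B\setminus G$, and let $\pi\in L^{\beta'}(G)$. Assume that
\[
\dv\big(|Dv|^{\beta-2}Dv\big)=\nabla\pi\quad\mbox{in }G,\qquad \|v\|_{W^{1,\beta}(B)}+\|\pi\|_{L^{\beta'}(G)}\le C_0 .
\]
Then for every $\mu'>1$ and $0<\theta<1/4$ we have $\int_{B_\theta}|Dv|^\beta\le C\theta^{n-\mu'}$. The constant depends only on $n,\alpha_0,\alpha_\infty,C_0,\mu'$.
\end{lemma}

\begin{proof}
Put $S_0=|Dv|^{\beta-2}Dv$, $\Sigma=S_0-\pi\,\mathrm{Id}$ and $W=|Dv|^{(\beta-2)/2}Dv$. Take $\chi\in C_c^\infty(B)$ with $\chi=1$ on $B_{1/4}$. Let $\delta_h$ be a difference quotient in a direction $e_i$, $i<n$, and let $X=\int\chi^2|\delta_hW|^2$. Testing with $\delta_{-h}(\chi^2\delta_hv)$ gives
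\begin{equation}\label{dq}
cX\le\Big|\int_G\delta_h\Sigma:(\delta_hv\otimes\nabla\chi^2)\Big| .
\end{equation}

Suppose that $\beta\le2$. H\"older's inequality gives $\|\chi\delta_hDv\|_\beta\le CX^{1/2}$. Move $\delta_h$ from $\Sigma$ to the other factor in (\ref{dq}), and apply Korn's inequality to the fields $(\partial_j\chi^2)\delta_hv$. This bounds the right side by $C(1+X^{1/2})$.

Suppose that $\beta>2$. H\"older's inequality now gives $\|\chi\delta_hS_0\|_{\beta'}\le CX^{1/2}$. In $G$ we have
\[
\nabla(\chi\delta_h\pi)=\dv(\chi\delta_hS_0)-(\delta_h\Sigma)\nabla\chi .
\]
The last term is bounded in $W^{-1,\beta'}(G)$, and the mean of $\chi\delta_h\pi$ is bounded. By (\ref{necas}), $\|\chi\delta_h\Sigma\|_{\beta'}\le C(1+X^{1/2})$. So the right side of (\ref{dq}) is again at most $C(1+X^{1/2})$.

In both cases $X\le C$. Thus $\chi W$ is bounded in $L^2(\R;W^{1,2}(\R^{n-1}))$. Since $n-1\le2$, it is bounded in $L^2(\R;L^t(\R^{n-1}))$ for every $t\in[2,\infty)$. H\"older's inequality gives $\int_{B_\theta}|W|^2\le C_t\theta^{(n-1)(1-2/t)}$, and we take $t$ large.
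\end{proof}

For $x\in\bar\Omega$ put $e(x,r)=r^{-n}\int_{B(x,r)\cap\Omega}(1+|Dy|)^\alpha$.

\begin{lemma}\label{L:decay}
There are $\theta,r_0\in(0,1)$ and $C$ such that, for $\kappa\le1$, $x\in\bar\Omega$ and $r\le r_0$,
\[
e(x,\theta r)\le\tfrac12\theta^{-\mu}e(x,r)+C\Big(1+r^{-n}\int_{B(x,r)}|F|^{p'}\Big).
\]
\end{lemma}

\begin{proof}
The number $\theta<1/8$ is chosen at the end. If the assertion fails for it, there are $F_k$, $y_k$, $x_k$ and $r_k\to0$ violating the inequality with $C=k$. Write $e_k(r)$ for the corresponding quantity $e(x_k,r)$. From $e_k(\theta r_k)\le\theta^{-n}e_k(r_k)$ and (\ref{energy}) we get
\begin{equation}\label{contra}
k\theta^n\Big(1+r_k^{-n}\int_{B(x_k,r_k)}|F_k|^{p'}\Big)\le e_k(r_k)\le Cr_k^{-n}.
\end{equation}

We pass to subsequences without comment. Use the variable $\xi=(x-x_k)/r_k$, and denote the rescaled domain and exponent by $\Omega_k$ and $\alpha_k$. Let $\beta_k=\alpha(x_k)\to\beta$ and $\Lambda_k=e_k(r_k)^{1/\beta_k}$. By (\ref{contra}), $\Lambda_k\to\infty$, and $\Lambda_k^{\alpha_k-\beta_k}\to1$ uniformly on $B_1$. Put
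\[
v_k=\frac{y_k}{r_k\Lambda_k},\qquad \hat F_k=\Lambda_k^{1-\beta_k}F_k,\qquad S_k(\eta)=\Lambda_k^{\alpha_k-\beta_k}(\Lambda_k^{-1}+|\eta|)^{\alpha_k-2}\eta .
\]
For large $k$, with a constant independent of $\theta$,
\begin{equation}\label{bds}
\int_{B_1}\big(|Dv_k|^{\alpha_k}+|S_k(Dv_k)|^{\alpha_k'}\big)\le C,\qquad\mbox{and}\qquad \int_{B_1}|\hat F_k|^{\alpha_k'}\to0 .
\end{equation}

If $B\subset\Omega_k$ for all $k$, we subtract a rigid motion from $v_k$ so that Korn's inequality applies in $B$, and we put $d=\infty$. Otherwise, after rotations, $\Omega_k\cap B_1$ is the part of $B_1$ above a graph converging in $C^1$ to $\{\xi_n=-d\}$, where $0\le d\le1/2$. Then $v_k$ vanishes on a fixed ball in $B_1$, so Korn's inequality applies in $B_1$.

In both cases $v_k\rightharpoonup v$ in $W^{1,s}(B)$ for every $s<\beta$, and $S_k(Dv_k)\rightharpoonup\bar S$ in $L^t(B)$ for every $t<\beta'$. By (\ref{bds}), $\|v\|_{W^{1,\beta}(B)}+\|\bar S\|_{\beta'}\le C$. The field $v$ is solenoidal and vanishes outside $G=B\cap\{\xi_n>-d\}$. Fix $t<\beta'$ so close to $\beta'$ that $v_k\to v$ strongly in $L^{t'}(B)$.

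The sets $G_k=B\cap\Omega_k$ are star-shaped with respect to $B(e_n/4,1/8)$. Let $\pi_k$ be the rescaled pressure, with mean zero on $G_k$. The tensor $\Sigma_k=S_k(Dv_k)-\hat F_k-\pi_k\mathrm{Id}$ is divergence free in $G_k$. By (\ref{necas}), $\pi_k1_{G_k}\rightharpoonup\pi$ in $L^t(B)$. Hence $\Sigma=\bar S-\pi\,\mathrm{Id}$ is divergence free in $G$, and $\|\pi\|_{L^{\beta'}(G)}\le C$.

Let $0\le\chi\in C_c^\infty(B)$. Test the equations with $\chi v_k$ and $\chi v$, and use (\ref{bds}). This gives
\begin{equation}\label{enconv}
\lim_k\int\chi S_k(Dv_k):Dv_k=-\lim_k\int\Sigma_k:(v_k\otimes\nabla\chi)=-\int\Sigma:(v\otimes\nabla\chi)=\int\chi\bar S:Dv .
\end{equation}
By monotonicity of $S_k$, it follows that $\int\chi(\bar S-|\eta|^{\beta-2}\eta):(Dv-\eta)\ge0$ for every bounded symmetric field $\eta$. By density this holds for $\eta\in L^\beta$. Minty's argument gives $\bar S=|Dv|^{\beta-2}Dv$.

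Thus Lemma \ref{L:model} applies, with $C_0$ independent of $\theta$. Fix $\mu'\in(1,\mu)$. Use the inequality $(\tau+s)^\alpha\le4(\tau+s)^{\alpha-2}s^2+(2\tau)^\alpha$ with $\tau=\Lambda_k^{-1}$, and then (\ref{enconv}). We obtain
\[
\tfrac12\theta^{-\mu}\le\limsup_k\frac{e_k(\theta r_k)}{e_k(r_k)}\le4\theta^{-n}\int_{B_{2\theta}}|Dv|^\beta\le C\theta^{-\mu'} .
\]
This is false for small $\theta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:stokes}]
We may assume $\kappa>0$ and $x\in\bar\Omega$. Put $\omega(r)=r^\mu e(x,r)$ and $\rho=r_0\kappa^{2/n}$. By (\ref{energy}),
\[
\omega(\rho)\le C(\rho^\mu+\rho^{\mu-n}\kappa^2)\le C\kappa^{2\mu/n}.
\]
For $r\le\rho$, Lemma \ref{L:decay} gives $\omega(\theta r)\le\frac12\omega(r)+C(\rho^\mu+\kappa^{p'})$. Iteration yields $\omega(r)\le C\kappa^{2\mu/n}$ for all $r\le\rho$.

For $r\ge\rho$, split the ball into the sets where $|Dy|\ge1$ and $|Dy|<1$. By (\ref{energy}) and H\"older's inequality,
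\[
r^{\mu-n}\int_{B(x,r)}\big(|Dy|^p+|Dy|^\alpha\big)\le Cr^{\mu-n}\big(\kappa^2+\kappa^p\min\{r,1\}^{n(1-p/2)}\big)\le C(\kappa^{2\mu/n}+\kappa^p).
\]
Finally, $2\mu/n\ge2p/3$.
\end{proof}

\section{Main Result}

\begin{definition}\label{def}
Let $u\in L^1(\Omega)$. A field $y\in V_\alpha\cap L^2(\Omega)$ with $u\cdot y\in L^1(\Omega)$ is a \emph{weak solution} of (\ref{state}) if
\begin{gather}
(S(Dy)-y\otimes y,D\varphi)=(u,\varphi)\qquad\mbox{for all }\varphi\in\cV,\label{weak}\\
(S(Dy),Dy)\le(u,y).\label{ei}
\end{gather}
\end{definition}

Solutions of class $C^{1,\gamma}(\bar\Omega)$ satisfy (\ref{ei}) with equality. The solutions constructed in \cite{FMS,DMS} inherit (\ref{ei}) from their approximations.

\begin{theorem}[Main Result]\label{T:main}
Let $\Omega\subset\R^n$, $n=2,3$, be a bounded $C^2$ domain, and let $\alpha$ be Lipschitz on $\bar\Omega$ with minimum $\alpha_0>1$.
\begin{enumerate}
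\item[(i)] Let $1<p<3n/(n+2)$ and $p\le\alpha_0$. There is $\delta>0$ such that (\ref{state}) has a weak solution whenever $\|u\|_{q_*(p)}\le\delta$. If $p>2n/(n+2)$, it has exactly one.
\item[(ii)] Let $n=3$, $\alpha_0<9/5$, $1\le q<q_*(\alpha_0)$ and $0<\gamma<1$. For every $\delta>0$ there is $u\in L^\infty(\Omega)$ with compact support and $\|u\|_q<\delta$, for which (\ref{state}) has two distinct solutions in $C^{1,\gamma}(\bar\Omega)$.
\end{enumerate}
In particular, for $n=3$, all sufficiently small forces in $L^2(\Omega)$ have a unique weak solution if and only if $\alpha_0\ge7/5$.
\end{theorem}

The proof occupies the rest of this section. Write $q_*=q_*(p)$, and note that $1<q_*<n$. For $u\in L^{q_*}(\Omega)$, let $F_u$ be the restriction to $\Omega$ of $2D(-\Delta)^{-1}u$. Then $(u,\varphi)=(F_u,D\varphi)$ on $\cV$, and $|F_u|\le C\,Iu$. The Sobolev exponent of $q_*$ is $np'/\mu$. Hence the Hardy--Littlewood--Sobolev and H\"older inequalities, with (\ref{pot}), give
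\begin{equation}\label{force}
N_{p'}(F_u)\le C\|u\|_{q_*},\qquad\int|u||z|\le C\|u\|_{q_*}\|Dz\|_p\quad(z\in V_p).
\end{equation}

\subsection{A solution with small Reynolds number at every scale}

\begin{proposition}\label{P:exist}
Let $\eps>0$ be sufficiently small and $\|u\|_{q_*}\le\eps^2$. There is a weak solution $y_u$ with
\[
N_p(Dy_u)\le\eps,\qquad N_\alpha(Dy_u)\le C\eps^{1/\alpha_\infty}.
\]
It satisfies (\ref{weak}) for all $\varphi\in V_\alpha$. For two such forces,
\begin{equation}\label{lip}
\|Dy_u-Dy_{u'}\|_p\le C\|u-u'\|_{(V_p)'}.
\end{equation}
\end{proposition}

\begin{proof}
Put $y_0=0$, and let $y_{k+1}$ solve (\ref{stokes}) with $F=F_u+y_k\otimes y_k$. Suppose that $N_p(Dy_k)\le\eps$. By Lemma \ref{L:conv} and (\ref{force}), $N_{p'}(F)\le C\eps^2$. Proposition \ref{P:stokes} then gives $N_p(Dy_{k+1})\le C\eps^{4/3}\le\eps$ and $N_\alpha(Dy_{k+1})\le C\eps^{1/\alpha_\infty}$.

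Subtract two consecutive equations and test with $y_{k+1}-y_k$. Use (\ref{mono}), and (\ref{tri}) with $a=1+|Dy_{k-1}|+|Dy_k|+|Dy_{k+1}|$. Since $p<2$ and $p\le\alpha$, we get
\[
E(y_{k+1},y_k)\le C\eps\,E(y_k,y_{k-1})^{1/2}E(y_{k+1},y_k)^{1/2}.
\]
So $(y_k)$ converges in $V_p$ for small $\eps$. The limit $y_u$ inherits the Morrey bounds by Fatou's lemma. The tensors $S(Dy_k)$ and $y_k\otimes y_k$ are bounded in $L^{\alpha'}$ and converge in measure, hence weakly. Thus $y_u$ satisfies (\ref{weak}) for all $\varphi\in V_\alpha$. Lemma \ref{L:conv} gives equality in (\ref{ei}).

The same subtraction for two forces gives $E\le C\eps E+C\|u-u'\|_{(V_p)'}E^{1/2}$, where $E=E(y_u,y_{u'})$. This proves (\ref{lip}).
\end{proof}

\subsection{Comparison with an arbitrary weak solution}

In the next proof we modify a vector potential on Whitney cubes, as in the solenoidal Lipschitz truncation of \cite{BDS}. Here, however, the regular solution is modified on a set determined by the other solution, and the threshold defining that set depends on the scale.

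\begin{proposition}\label{P:uniq}
Let $p>2n/(n+2)$. There is $\eps\in(0,1]$ with the following property. If $\|u\|_{q_*}\le1$, and $y$ and $\tilde y$ are weak solutions with $N_\alpha(Dy)\le\eps$, then $\tilde y=y$.
\end{proposition}

\begin{proof}
All constants below are independent of $\eps$. On $\Omega$ put
\[
w=\tilde y-y,\qquad a=1+|Dy|+|D\tilde y|,\qquad \mathcal E=a^{\alpha-2}|Dw|^2,\qquad E=\int\mathcal E .
\]
By (\ref{ei}) and (\ref{force}), $\int a^\alpha\le C$. Hence $E\le C$ and $\|w\|_2^2\le C\|Dw\|_p^2\le CE$. We shall prove that $E\le C\eps E$.

\medskip\noindent\emph{Step 1. The relative energy inequality.}
Let
\[
\Sigma=S(D\tilde y)-S(Dy)-w\otimes y-y\otimes w .
\]
Subtracting the two equations gives
\begin{equation}\label{diff}
(\Sigma,D\varphi)=(w\otimes w,D\varphi)\qquad\mbox{for all }\varphi\in\cV .
\end{equation}
Since $y\otimes y\in L^{p'}$, the equation for $y$ may be tested with $y$ and with $w$:
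\[
(S(Dy),Dy)=(u,y),\qquad (S(Dy),Dw)=(u,w)+(y\otimes y,Dw).
\]
Combine these identities with (\ref{ei}) for $\tilde y$, and then use (\ref{polar}). We obtain
\begin{equation}\label{rel}
cE\le(S(D\tilde y)-S(Dy),Dw)\le-(S(D\tilde y)-S(Dy),Dy)-(y\otimes y,Dw)=-(\Sigma,Dy).
\end{equation}
We cannot simply take $\varphi=y$ in (\ref{diff}), because $|w|^2|Dy|$ is not known to be integrable.

\medskip\noindent\emph{Step 2. The bad set.}
Call an open ball of radius $r$ bad if the integral of $\mathcal E$ over it exceeds $r^{n-\mu}$. Let $\cB$ be the union of the bad balls, and $\cG=\R^n\setminus\cB$. Since $\mu<n$, the open set $\cB$ is bounded.

By Vitali's lemma, $\cB$ is covered by the fivefold enlargements of disjoint bad balls. Their radii satisfy $\sum r_i^{n-\mu}\le E$. Hence, for $t=p$ or $t=\alpha$,
\begin{equation}\label{content}
N_t(f)\le K\quad\Longrightarrow\quad\int_\cB|f|^t\le C_KE .
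\end{equation}
Considering separately the cases $|Dw|\ge1+|Dy|$ and $|Dw|<1+|Dy|$, we see that $a^\alpha\le C\mathcal E+C(1+|Dy|)^\alpha$ on $\Omega$. Therefore
\begin{equation}\label{abad}
\int_\cB a^\alpha\le CE,\qquad\mbox{and}\qquad\int_{B(x,r)}a^p\le Cr^{n-\mu}\quad\mbox{if }B(x,r)\cap\cG\ne\emptyset .
\end{equation}

Decompose $\cB$ into Whitney cubes $Q$ of side $\ell_Q$, with $\diam Q\le\dist(Q,\cG)\le4\diam Q$ (see \cite{Stein}). Let $\hat Q$ be the union of the cubes touching $Q$, including $Q$ itself. Touching cubes have comparable sides, and the sets $\hat Q$ have bounded overlap. Define
\[
\bar a=a,\quad\bar g=|Dw|\quad\mbox{on }\cG,\qquad\qquad\bar a=\av{a^p}{Q}^{1/p},\quad\bar g=\av{|Dw|^p}{Q}^{1/p}\quad\mbox{on }Q .
\]

We claim that $N_p(\bar a)\le C$. Consider a ball $B(x,r)$, and let $\rho=\dist(x,\cG)$. If $\rho\le2r$, the cubes meeting the ball lie in $B(x,4r)$, to which (\ref{abad}) applies. If $\rho>2r$, these cubes have sides comparable to $\rho$ and lie in $B(x,2\rho)$. Then (\ref{abad}) gives $\bar a^p\le C\rho^{-\mu}\le Cr^{-\mu}$ on $B(x,r)$. This proves the claim.

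Write $y=\curl\psi+y^\circ$ as in Lemma \ref{L:curl}. Let $H$ be a majorant of $\bar a+(|\nabla^2\psi|+|Dy|)/\eps$. As in (\ref{mH}), $|y|\le C\eps H^{(p-1)/2}$. Use (\ref{maj2}), the bound $H\ge\bar a$, and (\ref{holder}) on each set $Q\cap\Omega$. This gives
\begin{equation}\label{key}
\int H(I\bar g)^2\le C\int H^{p-2}\bar g^2\le C\int_\Omega a^{p-2}|Dw|^2\le CE .
\end{equation}

\medskip\noindent\emph{Step 3. Two estimates for $w$.}
Two cubes which do not touch are at a distance of at least a fixed multiple of the larger side. A cube is also at a distance from $\cG$ of at least its diameter. So (\ref{pot}) implies
\begin{equation}\label{wpt}
|w|\le C\,I\bar g\quad\mbox{on }\cG,\qquad |w|\le C\inf_QI\bar g+C\,I(1_{\hat Q}Dw)\quad\mbox{on }Q .
\end{equation}
Since $p>2n/(n+2)$, the operator $I$ maps $L^p$ into $L^2$ on bounded sets. By scaling,
\[
\av{\big(I(1_{\hat Q}Dw)\big)^2}{Q}^{1/2}\le C\ell_Q\max_{\hat Q}\bar g\le C\inf_QI\bar g .
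\]
Define $H^\flat=H$ on $\cG$ and $H^\flat=\inf_QH$ on $Q$. The last two displays and (\ref{key}) give the first estimate,
\begin{equation}\label{w1}
\int|w|^2H^\flat\le CE .
\end{equation}

For the second estimate we use (\ref{wpt}), the symmetry of the kernel of $I$, and the bounded overlap of the sets $\hat Q\subset\cB$:
\begin{align}
\int_\cB|w|H^{\frac{p+1}2}
&\le C\int_\cB(I\bar g)H^{\frac{p+1}2}+C\int_\cB|Dw|\,I\big(H^{\frac{p+1}2}\big)\nonumber\\
&\le C\int H(I\bar g)^2+C\int_\cB(H^p+a^p)\le CE.\label{w2}
\end{align}
The second inequality follows from (\ref{maj1}) and Young's inequality. The third follows from (\ref{key}), (\ref{content}) and (\ref{abad}).

We also record that
\begin{equation}\label{Hflat}
MH^\flat\le CH^\flat .
\end{equation}
On $\cG$ this follows from $H^\flat\le H$ and $MH\le CH$. Let $x\in Q$, and let $c$ be a small constant. If $r\ge c\ell_Q$, then $\av{H}{B(x,r)}\le C\inf_QMH\le C\inf_QH$. If $r<c\ell_Q$, the ball meets only cubes $Q'$ touching $Q$. For these, $\inf_{Q'}H\le\av{H}{Q'}\le C\inf_QH$.

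\medskip\noindent\emph{Step 4. The test function.}
Let $(\chi_Q)$ be a Whitney partition of unity on $\cB$, with $\chi_Q$ supported in $\frac98Q$. If $\frac98Q\subset\Omega$, let $P_Q$ be the affine function for which $\psi-P_Q$ and its gradient have mean zero on $Q$. Otherwise let $P_Q=0$; in that case $\psi$ vanishes on a fixed proportion of $10Q$. In both cases Poincar\'e's inequality gives
\begin{equation}\label{poin}
\ell_Q^{-2}\av{|\psi-P_Q|}{10Q}+\ell_Q^{-1}\av{|\nabla(\psi-P_Q)|}{10Q}\le C\av{|\nabla^2\psi|}{10Q}\le C\inf_QM(\nabla^2\psi).
\end{equation}
Put
\[
\psi^\sharp=\sum_Q\chi_Q(\psi-P_Q),\qquad\psi^\flat=\psi-\psi^\sharp,\qquad y^\sharp=\curl\psi^\sharp,\qquad y^\flat=\curl\psi^\flat .
\]
By (\ref{poin}) the series converges in $W^{2,1}(\R^n)$. Both $\psi^\sharp$ and $\psi^\flat$ vanish outside $\Omega$.

On $Q$ we have $\psi^\flat=P_Q+\sum_{Q'}\chi_{Q'}(P_{Q'}-P_Q)$, where only cubes $Q'$ touching $Q$ contribute. Such cubes satisfy $Q\subset10Q'$. So (\ref{poin}), applied to $Q$ and $Q'$, bounds the affine functions $P_{Q'}-P_Q$. It follows that $|\nabla^2\psi^\flat|\le C\inf_QM(\nabla^2\psi)$ on $Q$. Consequently
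\begin{equation}\label{sharpflat}
|\nabla^2\psi^\flat|\le C\eps H^\flat,\qquad|\nabla^2\psi^\sharp|\le C1_{\cB\cap\Omega}\,M(\nabla^2\psi)\le C\eps1_\cB H .
\end{equation}

Identity (\ref{diff}) holds for $\varphi=y^\flat$. To see this, approximate $\psi^\flat$ by Lemma \ref{L:curl}(b) and use dominated convergence. The dominating function $M(\nabla^2\psi^\flat)$ belongs to $L^\alpha$, and by (\ref{Hflat}) it is at most $C\eps H^\flat$. Its products with $|w|^2$ and with $|w||y|$ are integrable by (\ref{w1}) and (\ref{cross}).

Identity (\ref{diff}) also holds for $\varphi=y^\circ$. Indeed $y^\circ\in V_t$ for all $t<\infty$, while $\Sigma$ and $w\otimes w$ belong to $L^{t'}$ for large $t$. Therefore
\begin{equation}\label{goodpart}
|(\Sigma,Dy^\flat+Dy^\circ)|\le C\eps\int|w|^2(H^\flat+1)\le C\eps E .
\end{equation}

It remains to treat $y^\sharp$. Let $f=1_\Omega M(\nabla^2\psi)/\eps$, so that $N_\alpha(f)\le C$ by Lemma \ref{L:op}. From (\ref{sharpflat}), Young's inequality, (\ref{content}), (\ref{abad}) and (\ref{w2}),
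\begin{equation}\label{badpart}
|(\Sigma,Dy^\sharp)|\le C\eps\int_\cB a^{\alpha-1}f+C\eps^2\int_\cB|w|H^{\frac{p+1}2}\le C\eps\int_\cB(a^\alpha+f^\alpha)+C\eps^2E\le C\eps E .
\end{equation}
Since $y=y^\flat+y^\circ+y^\sharp$, inequalities (\ref{rel}), (\ref{goodpart}) and (\ref{badpart}) give $E\le C\eps E$. For small $\eps$ we conclude that $E=0$, and so $w=0$.
\end{proof}

\subsection{Small eddies with two states}

In this subsection $n=3$. We use the azimuthal velocity $\varrho^{-3}$, where $\varrho$ is the distance to an axis. Yudovich \cite{Yud} observed that this profile makes the linearized convection symmetric on axisymmetric fields, and used it to construct secondary Newtonian flows. Our domain and exponent have no symmetry. We therefore use shear-thinning to create a thin layer of low viscosity around a solid torus. The rotation of that torus is then the only motion meeting little resistance, and the problem reduces to one scalar equation.

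For $\xi\in\R^3$ let $\varrho=(\xi_1^2+\xi_2^2)^{1/2}$ and $R(\xi)=e_3\times\xi$. Let $d(\xi)$ be the distance to the circle $\{\varrho=2,\ \xi_3=0\}$. For small $h>0$ put
\[
\Gamma=\{d<1\},\quad K=\{d<\tfrac12\},\quad G_h=\{\tfrac12\le d\le\tfrac12+3h\},\quad G_h'=\{\tfrac12+h\le d\le\tfrac12+2h\}.
\]
Choose smooth functions $\chi_0$ and $\chi_h$ of $d$, with values in $[0,1]$, as follows. The function $\chi_0$ equals $1$ for $d\le\frac23$ and has support in $\{d<\frac34\}$. The function $\chi_h$ equals $1$ for $d\le\frac12+h$, vanishes for $d\ge\frac12+2h$, and satisfies $|\nabla\chi_h|\le C/h$. The fields
\[
v=\chi_0\varrho^{-4}R,\qquad w_h=\chi_hR
\]
are solenoidal, and $Dw_h$ is supported in $G_h'$.

Let $O\supset\bar\Gamma$ be a bounded $C^2$ domain. Let $A$ be a bounded symmetric tensor field on $O$, acting on symmetric matrices, and let $U$ be a bounded vector field. Assume that, for some $c_0>0$,
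\begin{equation}\label{hypA}
\begin{gathered}
A\ge c_0\ \mbox{ in }O\setminus G_h,\qquad A\ge c_0h^{3/2}\ \mbox{ in }G_h,\\
A\le c_0^{-1}\ \mbox{ in }\{d\le\tfrac34\},\qquad A\le c_0^{-1}h^{3/2}\ \mbox{ in }G_h',\qquad\|U\|_3\le h^2 .
\end{gathered}
\end{equation}
On $V_2(O)$ define
\[
\|z\|_A^2=(ADz,Dz),\qquad b_s(z,\varphi)=\big(ADz-2(U+sv)\otimes z,D\varphi\big),\qquad Z=\Big\{z:\int_Kz\cdot R=0\Big\}.
\]

\begin{proposition}\label{P:rotor}
There are $s_0\in(0,1]$ and $h_0>0$, depending only on $c_0$, such that the following holds for $h\le h_0$. If $0\le s\le s_0$, then $b_s(z,z)\ge\frac14\|z\|_A^2$ on $Z$. Let $\zeta\in w_h+Z$ be the unique field with $b_s(\zeta,\varphi)=0$ for all $\varphi\in Z$, and put $\sigma=b_s(\zeta,w_h)$. Then $\sigma>0$ if $s=0$, and $\sigma<0$ if $s=s_0$.
\end{proposition}

\begin{proof}
Constants in this proof depend only on $c_0$. We first show that, for small $h$,
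\begin{equation}\label{gap}
\|z\|_{L^2(\Gamma)}\le C\|z\|_A\qquad\mbox{for all }z\in Z .
\end{equation}
Recall that $\|\nabla z\|_2^2=2\|Dz\|_2^2$. If (\ref{gap}) fails, there are $h_j\to0$ and compactly supported solenoidal fields $z_j\in W^{1,2}(\R^3)$ with
\[
\int_Kz_j\cdot R=0,\qquad\|z_j\|_{L^2(\Gamma)}=1,\qquad\|Dz_j\|^2_{L^2(\R^3\setminus G_{h_j})}+h_j^{3/2}\|\nabla z_j\|_2^2\to0 .
\]

The shells $T_j=\{\frac12+3h_j<d<1\}$ are connected and uniformly smooth. Apply Korn's inequality modulo rigid motions on $T_j$, and extend inwards. This gives a field equal to $z_j$ for $d>\frac12+3h_j$ whose symmetric gradient tends to zero in $L^2(\R^3)$. The Korn and Sobolev inequalities in $\R^3$ then imply $\|z_j\|_{W^{1,2}(T_j)}\to0$. Integration along the normals and the trace inequality give
\[
\|z_j\|^2_{L^2(G_{h_j})}\le Ch_j\|z_j\|^2_{W^{1,2}(T_j)}+Ch_j^2\|\nabla z_j\|_2^2\to0 .
\]
By Korn's inequality in $K$, a subsequence converges in $L^2(K)$ to a rigid motion $R'$. Thus $z_j\to R'1_K$ in $L^2(\Gamma)$, and $R'\ne0$. The limit is solenoidal, so $R'$ is tangent to the torus $\partial K$. Hence $R'$ is a multiple of $R$. This contradicts $\int_KR'\cdot R=0$ and proves (\ref{gap}).

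Next, $|(U\otimes z,D\varphi)|\le C\|U\|_3\|Dz\|_2\|D\varphi\|_2\le Ch^{1/2}\|z\|_A\|\varphi\|_A$. So for small $h$, on all of $V_2(O)$,
\[
b_0(z,z)\ge\tfrac12\|z\|_A^2,\qquad|b_0(z,\varphi)|\le2\|z\|_A\|\varphi\|_A .
\]
Write $b_s=b_0+sk$, where
\[
k(z,\varphi)=-2(v\otimes z,D\varphi)=(v\cdot\nabla z+z\cdot\nabla v,\varphi).
\]
Since $k(z,z)=(z\otimes z,Dv)$, inequality (\ref{gap}) gives the asserted coercivity for a small $s_0$, which we now fix. For $s=0$ we have $\sigma=b_0(\zeta,\zeta)>0$.

Let $s=s_0$. On the support of $w_h=\chi_h\varrho\,e_\vartheta$ we have $v=\varrho^{-3}e_\vartheta$. In cylindrical coordinates,
\[
v\cdot\nabla w_h=w_h\cdot\nabla v=-\chi_h\varrho^{-3}e_\varrho,\qquad(\varphi\cdot\nabla v)\cdot w_h=-3\chi_h\varrho^{-3}\varphi_\varrho .
\]
It follows that
\begin{equation}\label{symm}
k(w_h,\varphi)=k(\varphi,w_h)=(g_h,\varphi),\qquad g_h=-2\chi_h\varrho^{-3}e_\varrho .
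\end{equation}
In particular $k(w_h,w_h)=0$. Moreover $\|w_h\|_A^2\le Ch^{3/2}h^{-2}|G_h'|\le Ch^{1/2}$.

Put $z=\zeta-w_h\in Z$. Testing with $z$ gives
\[
b_s(z,z)=-b_0(w_h,z)-s(g_h,z),
\]
and hence $\|z\|_A\le C$. By this identity and (\ref{symm}),
\begin{equation}\label{sig}
\sigma=b_0(\zeta,w_h)+s(g_h,z)=b_0(\zeta,w_h)-b_0(w_h,z)-b_s(z,z)\le Ch^{1/4}-\tfrac14\|z\|_A^2 .
\end{equation}

Finally, test with $\varphi_0=\curl(\xi_3\chi_0\varrho^{-2}R)$. This field has no azimuthal component, so it lies in $Z$. It satisfies $\|\varphi_0\|_A\le C$ and equals $-\varrho^{-1}e_\varrho$ on the support of $\chi_h$. Thus $(g_h,\varphi_0)\ge c$, and by (\ref{gap})
\[
cs_0\le|b_0(\zeta,\varphi_0)|+s_0|k(z,\varphi_0)|\le Ch^{1/4}+C\|z\|_A .
\]
For small $h$ we get $\|z\|_A\ge cs_0$. Then (\ref{sig}) gives $\sigma<0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}]
Part (i) follows from Propositions \ref{P:exist} and \ref{P:uniq}. The last assertion of the theorem follows from (i) with $p=7/5$ and from (ii) with $q=2$.

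To prove (ii), choose $x_0\in\Omega$ such that $\beta=\alpha(x_0)<2$ and $q<q_*(\beta)$.

\medskip\noindent\emph{Step 1. The profile.}
Let $L=\|Dv\|_\infty$, and define $\Theta_h$ by $\Theta_h^{\beta-2}=h^{3/2}$. For small $h$, choose $0\le\Theta\in C_c^\infty(\{d<\frac78\})$ such that
\[
\Theta\le L+3\ \mbox{ outside }G_h,\qquad L+3\le\Theta\le\Theta_h\ \mbox{ on }\{d\le\tfrac34\},\qquad\Theta=\Theta_h\ \mbox{ on }G_h' .
\]
Let $\chi_1\in C_c^\infty(\Gamma)$ equal $1$ near $\{d\le\frac78\}$. For $\ell,\tau>0$ and a symmetric traceless matrix $P$, define the solenoidal fields
\begin{gather*}
U_1=\sqrt2\,\ell^2\curl\big(\Theta\,(\cos(\xi_3/\ell),\sin(\xi_3/\ell),0)\big),\\
U_2=\tau e^{-1/(1-d^2)}1_\Gamma R,\qquad U_3=\tfrac13\curl(\chi_1\,P\xi\times\xi).
\end{gather*}
As $\ell\to0$ we have $U_1\to0$ and $|DU_1|\to\Theta$ uniformly. Also $DU_2\ne0$ for $0<d<1$, and $DU_3=P$ for $d\le\frac78$.

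Put $U_0=U_1+U_2+U_3$ and $Y_s=U_0+sv$ for $0\le s\le1$. Choose $\ell$, then $\tau$, then $P$ so small that
\[
\|U_0\|_3\le h^2/2,\qquad\big||DY_s|-\Theta\big|\le L+1,\qquad DY_s\ne0\quad\mbox{for }\tfrac78\le d<1 .
\]
We may also arrange that $DY_s\ne0$ for $d\le\frac78$ and all $s$. It suffices that $-P$ avoid the range of the smooth map $(\xi,s)\mapsto D(U_1+U_2+sv)(\xi)$. This map has four variables, so its range is a null set in the five-dimensional space of symmetric traceless matrices.

Near $\partial\Gamma$ we have $Y_s=U_2$ and $|\nabla DU_2|\le C(1-d)^{-2}|DU_2|$. Since $DU_2$ vanishes there to infinite order and $\alpha_0>1$,
\begin{equation}\label{edge}
\sup_{0\le s\le1}\ \sup_\Gamma\ |DY_s|^{\alpha_0-2}|\nabla DY_s|<\infty .
\end{equation}

\medskip\noindent\emph{Step 2. Scaling.}
For small $r$ put $\Lambda=r^{-2/(3-\beta)}$, $x=x_0+r\xi$ and $O=(\Omega-x_0)/r$. Write
\[
y(x)=r\Lambda Y(\xi),\qquad u(x)=r^{-1}\Lambda^{\beta-1}f(\xi).
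\]
Then (\ref{state}) becomes the same system for $Y$ in $O$, with force $f$ and stress
\[
S_r(\xi,\eta)=\Lambda^{\alpha-\beta}(\Lambda^{-1}+|\eta|)^{\alpha-2}\eta,\qquad\alpha=\alpha(x_0+r\xi).
\]
On $\Gamma$ we have $\alpha=\beta+O(r)$, and $\Lambda^{\alpha-\beta}\to1$ uniformly as $r\to0$.

The field $Y_s$ solves the rescaled system with the force $f_s=-\dv S_r(DY_s)+Y_s\cdot\nabla Y_s$, which is supported in $\bar\Gamma$. By (\ref{edge}) and $r\log\Lambda\to0$, this force is bounded uniformly in $s$ and in small $r$. The corresponding force $u_s$ therefore satisfies
\begin{equation}\label{usmall}
\sup_s\|u_s\|_q\le C_h\,r^{\frac3q-\frac{\beta+1}{3-\beta}}=C_h\,r^{\frac3q-\frac3{q_*(\beta)}}\longrightarrow0\qquad(r\to0).
\end{equation}

Suppose that $|\eta-DY_s(\xi)|\le\Lambda^{-1}$. By (\ref{Sprop}), $S_r'(\xi,\eta)$ is comparable to $\Lambda^{\alpha-\beta}(\Lambda^{-1}+|\eta|)^{\alpha-2}$. Outside $\Gamma$ this is comparable to $\Lambda^{2-\beta}\ge1$. In $\Gamma$ we have $\big||\eta|-\Theta\big|\le L+2$. So, once $r$ is small in terms of $h$, the tensor $S_r'(\xi,\eta)$ satisfies the four bounds on $A$ in (\ref{hypA}). The constant $c_0$ depends only on $\alpha_0$, $\alpha_\infty$ and $L$.

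For this $c_0$, take $s_0$ and a small $h\le h_0$ from Proposition \ref{P:rotor}. Then fix the profile. Finally fix $r$ so small that the above bounds hold and $\sup_s\|u_s\|_q<\delta$.

\medskip\noindent\emph{Step 3. The second solution.}
Let $\mathcal C$ be the set of all $\omega\in V_2(O)$ with $\|\omega\|_{C^{1,\gamma}(\bar O)}\le\delta_1$. Choose $\delta_1>0$ so small that $\|D\omega\|_\infty\le\Lambda^{-1}$ and $\|\omega\|_3\le h^2$ on $\mathcal C$. For $(s,\omega)\in[0,s_0]\times\mathcal C$ put
\[
A=\int_0^1S_r'(DY_s+tD\omega)\,dt,\qquad U=U_0+\tfrac12\omega .
\]
These satisfy (\ref{hypA}). Let $\zeta(s,\omega)$ and $\sigma(s,\omega)$ be given by Proposition \ref{P:rotor}. Since $V_2(O)=Z\oplus\R w_h$ and $w_h=R$ on $K$,
\begin{equation}\label{zeta}
b_s(\zeta,\varphi)=\sigma\,\frac{\int_K\varphi\cdot R}{\int_K|R|^2}\qquad\mbox{for all }\varphi\in V_2(O).
\end{equation}

Give $\mathcal C$ the topology of $C^1(\bar O)$, in which it is compact. By coercivity, $(\zeta,\sigma)$ is a bounded continuous function of $(s,\omega)$ with values in $V_2(O)\times\R$. Lemma \ref{L:sch} gives $\|\zeta\|_{C^{1,\gamma}(\bar O)}\le C_1$, with $C_1$ independent of $(s,\omega)$. Hence $\zeta$ is also continuous with values in $C^1(\bar O)$.

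Let $\Pi$ be the projection of $\R$ onto $[0,s_0]$. By Schauder's theorem, the map
\[
(s,\omega)\mapsto\big(\Pi(s+\sigma),\ \delta_1\zeta/C_1\big)
\]
has a fixed point. Since $\sigma>0$ for $s=0$ and $\sigma<0$ for $s=s_0$, the fixed point has $0<s<s_0$ and $\sigma=0$. Its component $\omega$ is a positive multiple of $\zeta\ne0$. By the definitions of $A$ and $U$, identity (\ref{zeta}) becomes
\[
\big(S_r(DY_s+D\omega)-S_r(DY_s)-(Y_s+\omega)\otimes(Y_s+\omega)+Y_s\otimes Y_s,\ D\varphi\big)=0
\]
for all $\varphi\in V_2(O)$. Thus $Y_s$ and $Y_s+\omega$ are distinct $C^{1,\gamma}$ solutions with force $f_s$. Scaling back proves (ii).
\end{proof}

\section{The control problem}

In $(P_\alpha)$ we minimize over all pairs $(u,y)$ such that $u\in U_{ad}$ and $y$ is a weak solution in the sense of Definition \ref{def}. In this section we assume that
\begin{equation}\label{range}
n=2,\qquad\mbox{or}\qquad n=3\ \mbox{ and }\ \alpha_0\ge7/5 .
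\end{equation}
We take $p=7/5$ if $n=3$, and any $p$ as in (\ref{pmu}) if $n=2$. Then $q_*(p)\le2$, and $V_p$ is compactly embedded in $L^2(\Omega)$.

For a state $\bar y$, define the weighted space
\[
X=\Big\{z\in V_p:\ \int_\Omega(1+|D\bar y|)^{\alpha-2}|Dz|^2<\infty\Big\}.
\]
By (\ref{holder}) it is a Hilbert space, continuously embedded in $V_p$. Weighted spaces of this kind are used in \cite{CF,Arada1}. The adjoint equation is
\begin{equation}\label{adj}
(S'(D\bar y)D\lambda,Dz)-2((D\lambda)\bar y,z)=(\bar y-y_d,z).
\end{equation}

\begin{theorem}\label{T:control}
Under (\ref{range}) there is $\delta>0$, depending only on $\Omega$, $\alpha$ and $p$, such that every control with $\|u\|_2\le\delta$ has exactly one state $y_u$, and the following hold.
\begin{enumerate}
\item[(a)] If $\|y_d\|_2<\delta\sqrt\nu$, then $(P_\alpha)$ has a solution, and every optimal control satisfies $\|\bar u\|_2<\delta$.
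\item[(b)] Let $\bar u$ be a locally optimal control with $\|\bar u\|_2<\delta$, and let $\bar y=y_{\bar u}$. There is $\lambda\in X$ which satisfies (\ref{adj}) for all $z\in\cV$, and
\[
(\lambda+\nu\bar u,\ u-\bar u)\ge0\qquad\mbox{for all }u\in U_{ad}.
\]
\item[(c)] Suppose also that $\alpha\le2$. For every $\bar u$ with $\|\bar u\|_2<\delta$, there is exactly one $\lambda\in X$ satisfying (\ref{adj}) for all $z\in X$. The function $u\mapsto J(u,y_u)$ is G\^ateaux differentiable at $\bar u$, with gradient $\lambda+\nu\bar u$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\eps$ small, and then $\delta$ so small that Theorem \ref{T:main}(i) and Proposition \ref{P:exist} apply whenever $\|u\|_2\le\delta$.

(a) The pair $(0,0)$ is admissible, and $J(0,0)<\nu\delta^2/2$. So only controls with $\|u\|_2<\delta$ need be considered. The space $L^2$ is compactly embedded in $(V_p)'$. By (\ref{lip}), weak convergence of such controls implies strong convergence of their states in $L^2$. The direct method gives a minimizer.

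(b) Let $h\in L^2(\Omega)$. For small $t\ge0$ put
\begin{gather*}
y_t=y_{\bar u+th},\qquad w_t=y_t-\bar y,\qquad m_t=\tfrac12(y_t+\bar y),\\
a_t=1+|D\bar y|+|Dy_t|,\qquad A_t=\int_0^1S'(D\bar y+\tau Dw_t)\,d\tau .
\end{gather*}
Let $X_t$ be the space of $z\in V_p$ with $\|z\|_t^2=(A_tDz,Dz)<\infty$. Let $Z_t$ be the closure of $V_\alpha\cap X_t$ in $X_t$. By (\ref{Sprop}), $A_t$ is comparable to $a_t^{\alpha-2}$. Hence $X_0=X$, and $Z_t$ contains $\cV$ and $w_t$.

By (\ref{tri}), for small $\eps$ the form
\[
B_t(z,\varphi)=(A_tDz-2m_t\otimes z,D\varphi)
\]
is bounded and coercive on $X_t$, uniformly in $t$ and $h$. Subtracting the state equations gives $B_t(w_t,\varphi)=t(h,\varphi)$ for $\varphi\in Z_t$. By the Lax--Milgram theorem there is $\lambda_t\in Z_t$ such that
\[
B_t(z,\lambda_t)=(\bar y-y_d,z)\quad\mbox{for all }z\in Z_t,\qquad\|\lambda_t\|_t\le C_2:=C\|\bar y-y_d\|_2 .
\]
Take $z=w_t$, and note that $\|w_t\|_2=O(t)$ by (\ref{lip}). We obtain
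\begin{equation}\label{expand}
J(\bar u+th,y_t)-J(\bar u,\bar y)=t(\lambda_t+\nu\bar u,h)+O(t^2).
\end{equation}

Every sequence $t\to0$ has a subsequence along which $Dy_t\to D\bar y$ and $m_t\to\bar y$ a.e., and $\lambda_t\rightharpoonup\lambda$ in $V_p$. By Egorov's theorem, $A_t^{1/2}D\lambda_t\rightharpoonup A_0^{1/2}D\lambda$ in $L^2$. In particular $\|\lambda\|_0\le C_2$. Now
\[
B_t(z,\lambda_t)=(\Xi_t,A_t^{1/2}D\lambda_t),\qquad\Xi_t=A_t^{1/2}Dz-2A_t^{-1/2}\sym(m_t\otimes z).
\]
Let $H_t$ be a majorant of $a_t$. By (\ref{mH}), $|m_t|\le CH_t^{(p-1)/2}$, and so
\begin{equation}\label{equi}
|\Xi_t|^2\le Ca_t^{\alpha-2}|Dz|^2+CH_t|z|^2 .
\end{equation}
The integrals $\int_\Omega(a_t^\alpha+H_t^p)$ are bounded. So for $z\in\cV$ the right side of (\ref{equi}) is equi-integrable. Vitali's theorem gives $\Xi_t\to\Xi_0$ in $L^2$, and $\lambda$ satisfies (\ref{adj}) on $\cV$.

The limit $\lambda$ may depend on $h$. To remove this dependence, let $\mathcal A$ be the set of all $\lambda\in X$ with $\|\lambda\|_0\le C_2$ which satisfy (\ref{adj}) on $\cV$. This set is convex and weakly compact. Taking $h=u-\bar u$ in (\ref{expand}), we have shown that
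\[
\inf_{u\in U_{ad}}\ \max_{\lambda\in\mathcal A}\ (\lambda+\nu\bar u,u-\bar u)\ge0 .
\]
The pairing is affine and weakly continuous in each variable. The minimax theorem \cite{Sion} therefore allows us to exchange the infimum and the maximum. This proves (b).

(c) Existence and uniqueness of $\lambda$ follow from the coercivity of $B_0$ on $X$. The derivation of (\ref{expand}) did not use optimality. It therefore suffices to show that every limit of $\lambda_t$ satisfies (\ref{adj}) for all $z\in X$.

Since $\alpha\le2$, we have $|Dz|^\alpha\le a_t^{\alpha-2}|Dz|^2+a_t^\alpha$. Hence $X_t\subset V_\alpha$ and $Z_t=X_t\supset X$. Let $z\in X$. The first term in (\ref{equi}) is dominated by $C(1+|D\bar y|)^{\alpha-2}|Dz|^2$. For the second, put $g_k=|Dz|1_{\{|Dz|>k\}}$. By (\ref{pot}) and (\ref{maj2}),
\[
H_t|z|^2\le Ck^2H_t+CH_t(Ig_k)^2,\qquad\int H_t(Ig_k)^2\le C\int_\Omega(1+|D\bar y|)^{\alpha-2}g_k^2 .
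\]
The last integral is independent of $t$ and tends to zero as $k\to\infty$. Thus the right side of (\ref{equi}) is again equi-integrable, and we pass to the limit as before.
\end{proof}

\end{document}
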